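\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\im}{\mathrm i}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Blind Source Separation Without an Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale blind source separation recovers step functions from a single noisy mixture, provided that their values lie in a known finite alphabet. We show that independent sources need no alphabet. If bounded, stationary, mixing step functions never jump twice in a row, then the law of their noisy sum determines their number and, up to additive constants, their laws and the law of the noise. The values and the temporal dependence of the sources are otherwise arbitrary, and each source may pass through its own unknown finite filter. The conclusion fails if consecutive jumps are allowed, however rarely. The proof shows that the Laplace transform of every such source is a prime entire function. For unfiltered sources with summable mixing coefficients, observed in i.i.d.\ noise of unknown law, we also construct an estimator. It finds the number of sources, estimates every moment of their jumps at rate $n^{-1/2+\delta}$ when their laws are distinct, and reconstructs each path with the asymptotic risk of an oracle who knows all the laws.
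\end{abstract}

\section{Introduction}

This section describes the model, the identifiability theorem and its relation to earlier work. Section~\ref{sec:theory} contains the factorization theorem behind it and the statistical results. The proofs are collected in the supplement at the end.

\subsection{The separation problem without an alphabet}\label{sec:model}

Behr, Holmes and Munk \cite{BHM} showed that step functions $f^1,\dots,f^m$ and weights $\omega_1,\dots,\omega_m$ can be recovered from noisy observations of the single mixture $\sum_i\omega_if^i$. They assume that $m$ is known, that the $f^i$ take values in a known finite alphabet, that different combinations of letters give different mixture values, and that certain combinations occur. The noise is Gaussian, and the number of observations per segment grows with the sample size. They conclude by discussing unknown $m$, other noise laws, and unknown or infinite alphabets. For their deterministic sources they regard the last two as obstacles to identifiability. They also point out that independent component analysis gives no help when there is only one mixture.

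We show that all of these assumptions can be replaced by independence and stationarity, together with the weakest possible lower bound on the length of a segment.

\begin{definition}\label{def:step}
A \emph{step source} is a bounded, stationary, ergodic real process $X=(X_t)_{t\in\Z}$ whose jumps $D_t=X_t-X_{t-1}$ satisfy
\begin{itemize}
\item[(S1)] $D_0D_1=0$ almost surely,
\item[(S2)] $\Pp(D_0D_s\ne0)>0$ for some odd $s>0$.
\end{itemize}
\end{definition}

Condition (S1) says that every segment contains at least two sampling points. Condition (S2) says that the segments do not all have even length. It holds for every nonconstant mixing process, since then $\E D_0^2D_s^2\to(\E D_0^2)^2>0$. The values of $X$ may fill an interval, and no Markov or renewal structure is assumed.

\medskip
\noindent\emph{The model.} We observe
\begin{equation}\label{model}
Y_t=X^1_t+\dots+X^m_t+\varepsilon_t,\qquad t=1,\dots,n,
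\end{equation}
where the sources $X^1,\dots,X^m$ and the noise $\varepsilon$ are independent. The unknowns are
\begin{enumerate}
\item the number $m$ of sources,
\item the law of each process $X^i$ and the law of the noise,
\item the paths $X^i_1,\dots,X^i_n$.
\end{enumerate}
The weights are absorbed into the sources. Note that (S1) concerns each source separately. The mixture itself may jump at almost every sampling point, and the noise may be far larger than any jump.

\subsection{Identifiability}

The theorem holds for a wider class than step sources. It is enough that some linear operation, which need not be known, turns the source into a sequence of isolated events.

\begin{definition}\label{def:source}
A bounded stationary process $X$ is a \emph{source} if there is a stationary process $D$ that satisfies (S1), (S2) and
\begin{itemize}
\item[(S3)] $X$ is almost surely a measurable function of $D$, and each $D_t$ is the limit in probability of a uniformly bounded sequence of real affine combinations of finitely many $X_u$.
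\end{itemize}
\end{definition}

\begin{example}\label{ex:sources}
The following processes are sources (see Section~\ref{sec:proofid}).
\begin{enumerate}
\item[a)] Every step source.
\item[b)] Every filtered step function $X_t=\sum_kh_kZ_{t-k}$, where $Z$ is a mixing step source and $h\neq0$ is any finite filter.
\item[c)] Every pulse train $X_t=\sum_kh_kD_{t-k}$, where $h\ne0$ is any finite pulse shape and $D\ne0$ is bounded, stationary, mixing and satisfies (S1).
\end{enumerate}
Case b) describes, for instance, low-pass filtered ion channel currents. Case c) describes a neuron with a refractory period and variable spike amplitudes.
\end{example}

We call \emph{noise} any independent sum of an i.i.d.\ sequence and a stationary Gaussian sequence. Either part may vanish, and the i.i.d.\ part needs neither moments nor a density. Equality in law of processes is written $\eqd$.

\begin{theorem}[Identifiability from one mixture]\label{thm:id}
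Let $S=X^1+\dots+X^m$ be a sum of independent sources.
\begin{enumerate}
\item Let $\tilde S=\tilde X^1+\dots+\tilde X^{\tilde m}$ be another such sum, and let $\varepsilon$ and $\tilde\varepsilon$ be noise, independent of $S$ and $\tilde S$ respectively. If $S+\varepsilon\eqd\tilde S+\tilde\varepsilon$, then $\tilde m=m$ and, after renumbering, there are constants $c_i$ with
\[
\tilde X^i\eqd X^i+c_i\quad(i=1,\dots,m),\qquad \tilde\varepsilon\eqd\varepsilon-\textstyle\sum_ic_i .
\]
\item If $S\eqd U+V$ for arbitrary independent stationary processes $U$ and $V$, then $U\eqd c+\sum_{i\in I}X^i$ for a constant $c$ and a set $I\subset\{1,\dots,m\}$.
\end{enumerate}
\end{theorem}

By the second statement, every decomposition of the mixture into independent parts is a grouping of the true sources. This is the property on which independent component analysis rests when there are as many mixtures as sources \cite{Comon}.

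\begin{remark}\leavevmode
\begin{enumerate}
\item[a)] (Weights and alphabet) Suppose that $X^i=\omega_if^i$ with $\omega_i>0$ and $\sum_i\omega_i=1$, and that all $f^i_0$ have the same unknown support, finite or infinite. Then $\omega_i$ is proportional to the range of $X^i_0$. Hence the weights are identified, and so is the alphabet up to a shift. The weights may even be equal.
\item[b)] (Sharpness) One cannot replace (S1) by $\Pp(D_0D_1\ne0)\le\delta$ for any $\delta>0$. Take independent, centered, mixing step sources $X^1,X^2,Z$ with different laws, where $Z$ jumps with probability at most $\delta/2$. Then $(X^1+Z)+X^2$ and $X^1+(X^2+Z)$ are different decompositions that satisfy the weaker condition. Without (S1), even indecomposable summands are not unique. Uniform i.i.d.\ sequences on $\{0,1\}$ and $\{0,2,4\}$ have the same sum, in law, as those on $\{0,1,2\}$ and $\{0,3\}$.
\end{enumerate}
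\end{remark}

\subsection{Methodology: a first approach}

A short calculation shows why a minimal segment length carries information. Suppose that the noise is i.i.d.\ and that all segments contain at least $\lambda$ points. Then each source jumps at most once in $l\le\lambda$ steps. With $\psi_i(x)=\E e^{\im xD^i_0}-1$ this gives
\[
\E e^{\im x(Y_l-Y_0)}=|\E e^{\im x\varepsilon_0}|^2\prod_{i=1}^m\bigl(1+l\,\psi_i(x)\bigr),\qquad l=1,\dots,\lambda .
\]
The right side is a polynomial in the lag $l$, with roots $-1/\psi_i(x)$. However, it is determined only if $\lambda>m$. It also says nothing about the dependence between jumps, and the formula is lost when the sources have different filters.

We therefore factor the Laplace transform of the whole process. Condition (S1) is a linear differential equation for this transform, and we show that the equation forces its zero set to be irreducible. Each source thus contributes one hypersurface to the zero set of the transform of the mixture. The same equation shows that a small piece of this hypersurface determines the jumps of the source in a stable way. This leads to almost parametric rates, although the sources and the noise are all nonparametric (Theorem~\ref{thm:est}).

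\subsection{Related work}

For known finite alphabets, identifiability is characterized in \cite{BM17}, which also allows an unknown number of sources. Minimax rates for many mixtures are obtained in \cite{BM22}. These papers and \cite{BHM} treat deterministic sources, so neither their results nor ours contain the other.

Linear methods for a single channel require sources with essentially disjoint spectra \cite{DJ}. Other approaches use finite-state models, such as factorial hidden Markov models \cite{GJ,Subakan} and superpositions of identical or exchangeable ion channels \cite{FR,Vanegas,RL}. Clustering of jump heights goes back to Hart \cite{Hart} and needs jumps that can be detected and told apart. Exclusion of coincident events is used to count fluorescent molecules \cite{Ta}. We know of no earlier theorem that identifies an unknown number of step functions with unrestricted values and dynamics from one mixture.

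Non-uniqueness of decompositions of a single random variable is classical \cite{LO}; see \cite{Klich} for a recent study. Separating the factors of a convolution through the irreducible components of a zero set is the idea of Lane and Bates \cite{LB} in blind image deconvolution. We use a theorem of Rubel, Squires and Taylor \cite{RST} on sums of at least three entire functions of separate variables. When events are at least three steps apart, our key step (Proposition~\ref{prop:key}) follows quickly from their theorem. In the limiting case (S1) only two variables separate, their theorem is false for two variables, and a further argument is needed.

The contrast that eliminates unknown i.i.d.\ noise is due to Gassiat and Rousseau \cite{GR}. It was extended to nonparametric signals in \cite{GLL}, and almost parametric rates for the characteristic function of such a signal appear in \cite{CGL}. In our notation, these papers recover the law of the total signal $S$. They do not decompose it.

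\section{Method and theory}\label{sec:theory}

\subsection{Sources are prime}

Let $\ell^1$ be the space of absolutely summable complex sequences indexed by $\Z$. For a bounded process $X$ put
\[
\Phi_X(\theta)=\E e^{\ip\theta X},\qquad \ip\theta X=\sum_t\theta_tX_t,\quad\theta\in\ell^1 .
\]
Let $\cH$ be the ring of functions on $\ell^1$ that are entire on every finite-dimensional subspace. It is an integral domain, its units are the functions without zeros, and it contains every $\Phi_X$.

\begin{theorem}\label{thm:prime}
Let $X$ be a source.
\begin{enumerate}
\item If $G\in\cH$ vanishes at all zeros of $\Phi_X$, then $\Phi_X$ divides $G$.
\item $\Phi_X$ is a prime element of $\cH$. That is, it is not a unit, and if it divides a product then it divides one of the factors.
\end{enumerate}
\end{theorem}

Primality is stronger than the statement that $X$ has no independent summands, because it also excludes factors that are not Laplace transforms of probability measures. It rests on the following finite-dimensional result.

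\begin{proposition}\label{prop:key}
Let $D$ be a stationary process that satisfies (S1) and (S2), and let $J\subset\Z$ be a finite interval containing $0$ and $s$. Let $\xi$ be a bounded random vector in $\R^d$ whose coordinates include $D_t$, $t\in J$. Suppose that $L(v)=\E e^{\ip v\xi}$ is the product of two entire functions on $\C^d$. Then the zero set of one of them is invariant under all complex translations in the coordinates $t\in J$.
\end{proposition}

\subsection{Confidence region for the source laws}

For the statistical results we make the following assumption on \eqref{model}. Centering only moves a constant into the noise.
\begin{itemize}
\item[(A)] The $X^i$ are centered step sources with summable strong mixing coefficients, and $\varepsilon$ is an arbitrary i.i.d.\ sequence.
\end{itemize}
Write $\eta^0=(\eta^0_1,\dots,\eta^0_m)$ for the laws of the sources. Let $\cP_B$ be the set of laws of centered stationary processes with values in $[-B,B]$ whose jumps satisfy (S1). It is compact and metrizable in the weak topology, and it contains the law of the zero process.

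For $\eta\in\cP_B^k$ let $S^\eta$ be the sum of independent processes with laws $\eta_1,\dots,\eta_k$. For $\theta\in\R^w$ let $\varphi_\eta(\theta)$ and $\varphi_Y(\theta)$ be the characteristic functions of $w$ consecutive values of $S^\eta$ and of $Y$. Estimate the latter by
\[
\hat\varphi(\theta)=\frac1n\sum_{j=0}^{n-w}\exp\Bigl(\im\sum_{t=1}^w\theta_tY_{j+t}\Bigr).
\]
Following \cite{GR}, define
\[
M_n(\eta)=\sum_{w\ge2}4^{-w}\int_{[-1,1]^w}\Bigl|\hat\varphi(\theta)\prod_{t=1}^w\varphi_\eta(\theta_t)-\varphi_\eta(\theta)\prod_{t=1}^w\hat\varphi(\theta_t)\Bigr|\,d\theta ,
\]
and let $M(\eta)$ be the same expression with $\varphi_Y$ in place of $\hat\varphi$.

Call $\eta$ \emph{accepted} if $M_n(\eta)\le\tau_n:=n^{-1/2}\ln n$. Let $\hat B$ be the least positive integer $B$ such that $\cP_B^B$ has an accepted element. Let $\hat m$ be the least $k$ such that $\cP_{\hat B}^k$ has one. The confidence region is
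\[
\cC_n=\bigl\{\eta\in\cP_{\hat B}^{\hat m}:M_n(\eta)\le\tau_n\bigr\},
\]
and the estimator $\hat\eta$ is a measurable minimizer of $M_n$ on $\cC_n$. If nothing is accepted, these objects are defined arbitrarily.

\subsection{Estimation of the source paths}\label{sec:paths}

Although $X^i$ is never observed, it can be regressed on the data. Let $\theta^1,\theta^2,\dots$ list the finitely supported rational sequences, with repetitions allowed, so that $\theta^j$ is supported in $[-j,j]$. For a law $P\in\cP_B$ put
\[
a_j(P)=\E_P\,e^{\im\ip{\theta^j}X},\qquad b_j(P)=\E_P\,X_0e^{\im\ip{\theta^j}X}.
\]
Use the regressors $\zeta_j(t)=\exp(\im\sum_u\theta^j_uY_{t+u})$. By independence, $c_{ij}=\E X^i_0\zeta_j(0)$ satisfies
\begin{equation}\label{cross}
c_{ij}\,a_j(\eta^0_i)=b_j(\eta^0_i)\,\E\zeta_j(0).
\end{equation}

The confidence region tells us how many regressors can be used. Let $N$ be the largest positive integer not exceeding $\ln n$ such that the components of every $\eta\in\cC_n$ can be ordered to satisfy
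\begin{equation}\label{defN}
|a_j(\eta_i)-a_j(\hat\eta_i)|+|b_j(\eta_i)-b_j(\hat\eta_i)|\le N^{-3}\qquad(i\le\hat m,\ j\le N).
\end{equation}
Write $[\,\cdot\,]_n$ for the average over $\ln n<t\le n-\ln n$. For the indices $j\le N$ with $|a_j(\hat\eta_i)|\ge1/N$, put $\hat c_{ij}=[\zeta_j]_n\,b_j(\hat\eta_i)/a_j(\hat\eta_i)$. Among complex vectors $\beta$ supported on these indices with $\sum_j|\beta_j|\le N$, let $\hat\beta$ minimize
\begin{equation}\label{crit}
\bigl[|g_\beta|^2\bigr]_n-2\operatorname{Re}\sum_j\beta_j\hat c_{ij},\qquad g_\beta=\sum_j\beta_j\zeta_j .
\end{equation}
Set $\hat X^i_t=\operatorname{Re}g_{\hat\beta}(t)$ for $\ln n<t\le n-\ln n$. At the remaining times, or if no $N$ exists, set $\hat X^i_t=0$.

\subsection{Consistency and rates}

A \emph{jump moment} is a functional $\mu(P)=\E_PD_1^{k_1}\cdots D_w^{k_w}$ with integers $k_t\ge0$. Let $r_i$ be the number of sources that have the same law as $X^i$. Thus $r_i=1$ for all $i$ if the laws are distinct.

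\begin{theorem}[Stable recovery]\label{thm:stab}
Assume (A).
\begin{enumerate}
\item For all $B$, $k$ and $\eta\in\cP_B^k$, we have $M(\eta)=0$ if and only if the nonzero components of $\eta$ form a permutation of $\eta^0$.
\item Let $\eta^0\in\cP_B^m$. For every jump moment $\mu$ and every $\delta\in(0,1)$ there is a constant $C$ such that, for all $\eta$ in a neighborhood of $\eta^0$ in $\cP_B^m$,
\[
|\mu(\eta_i)-\mu(\eta^0_i)|\le C\,M(\eta)^{(1-\delta)/r_i},\qquad i=1,\dots,m.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:est}
Assume (A). The components of $\hat\eta$ can be numbered so that, as $n\to\infty$, the following statements hold for $i=1,\dots,m$.
\begin{enumerate}
\item $\Pp(\hat m=m,\ \eta^0\in\cC_n)\to1$, and $\hat\eta_i\to\eta^0_i$ weakly, in probability.
\item For every jump moment $\mu$ and every $\delta>0$,
\[
\mu(\hat\eta_i)-\mu(\eta^0_i)=O_{\Pp}\bigl(n^{-1/(2r_i)+\delta}\bigr).
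\]
\item With $R_i=\E\bigl(X^i_0-\E[X^i_0\mid Y_t,\,t\in\Z]\bigr)^2$,
\[
\frac1n\sum_{t=1}^n(\hat X^i_t-X^i_t)^2\le R_i+o_{\Pp}(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item[a)] (Rates) For distinct laws, the rate is within a factor $n^\delta$ of the rate $n^{-1/2}$ obtained by observing each source alone and without noise. If $X^i$ takes two values at distance $\omega_i$, then $\omega_i^2=\E(D^i_0)^4/\E(D^i_0)^2$, so the weights are estimated at the same rate. We do not claim that the exponent is optimal when $r_i>1$.
\item[b)] (Paths) No estimator has expected loss below $R_i$, even if it knows $m$, all the laws and the whole infinite sequence $Y$. Hence blindness has no asymptotic cost. In general $R_i>0$, because the segments are short and the noise does not vanish.
\end{enumerate}
\end{remark}

\section{Conclusion and discussion}

For independent step functions, a lower bound on the segment length is enough to make a single mixture identifiable, and two sampling points suffice. The alphabet, the number of sources and the noise law can all be learned from the data.

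The results have three limitations. First, independence is an assumption that \cite{BHM} does not need, and it is doubtful for tumor clones with a common ancestry. Second, our constants depend on the true laws, and we have not bounded their growth in $m$. Third, the estimator solves an infinite-dimensional optimization problem, for which we have no efficient algorithm. Extensions to unbounded sources, and rates for filtered sources, also remain open.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplement}\end{center}

\section{Proofs}

Besides standard properties of analytic sets, we use three facts about entire functions on $\C^d$.
\begin{itemize}
\item[(F1)] (Hadamard) An entire quotient of functions of order at most one has order at most one. A function of order at most one without zeros is the exponential of an affine function.
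\item[(F2)] (Stoll and Lelong; see \cite[Chapter 3]{LG}) Let $L\not\equiv0$ have order at most one. Every effective divisor that is bounded by the zero divisor of $L$ is the zero divisor of an entire function of order at most one.
\item[(F3)] (Rubel, Squires and Taylor \cite{RST}) If $d\ge3$ and $f_1,\dots,f_d$ are nonconstant entire functions of one variable, then the hypersurface $f_1(z_1)+\dots+f_d(z_d)=0$ is irreducible.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:key}}

Write $L=\Psi\,\Xi$. By (F1) and (F2) we may assume that both factors have order at most one. Since $L>0$ on $\R^d$, there are analytic branches $p=\log\Psi$ and $q=\log\Xi$ near $\R^d$. Their derivatives are meromorphic on $\C^d$, so identities between these derivatives extend from $\R^d$ to $\C^d$.

Let $e_t$ be the coordinate vector that belongs to $D_t$, and let subscripts denote partial derivatives. By (S1),
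\begin{equation}\label{pde}
L_{t,t+1}=\E\,D_tD_{t+1}e^{\ip v\xi}=0 .
\end{equation}
By (S2), $L_{tt}(0)=\E D_t^2>0$ and $L_{00ss}(0)=\E D_0^2D_s^2>0$. Thus $L_t\not\equiv0$ and $L_{0s}\not\equiv0$.

\medskip
\emph{Step 1. If $t-1,t+1\in J$, then}
\begin{equation}\label{step1}
L_{t+1}\,p_{t-1,t}=L_{t-1}\,p_{t,t+1}.
\end{equation}
Fix $v\in\R^d$ and use the coordinates $(x,y,z)\mapsto v+xe_{t-1}+ye_t+ze_{t+1}$. On the event $D_t\neq0$ both neighbors of $D_t$ vanish. Hence
\[
L=F(x,z)+g(y),\qquad g(y)=\E\,e^{\ip v\xi}(e^{yD_t}-1).
\]
Follow the integral curve of the real vector field $F_z\partial_x-F_x\partial_z$ from $(0,0)$. Along this curve $F$ is constant, so the entire function $y\mapsto L(x,y,z)$ does not change. The zeros of $y\mapsto\Psi(x,y,z)$ lie in its discrete zero set. By the argument principle they do not change either, and neither do their multiplicities. By (F1), $p(x,y,z)-p(0,y,0)$ is therefore affine in $y\in\R$ at each point $(x,z)$ of the curve. Differentiating along the curve, we find that
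\[
A(y)=F_z(0,0)\,p_x(0,y,0)-F_x(0,0)\,p_z(0,y,0)
\]
is affine in $y\in\R$.

Since $D_t$ is not almost surely zero, $g(y)\ge e^{c|y|}$ for some $c>0$ as $y\to+\infty$ or as $y\to-\infty$. Let $y$ tend to infinity in that direction. As $|F(x,0)|\le Ce^{C|x|}$, we have $|L(x,y,0)|\ge1$ on a complex disc $|x|\le c'|y|$. On this disc $\log|\Psi|$ and $\log|\Xi|$ are harmonic, each is at most $C|y|^{3/2}$, and their sum is nonnegative. So both are $O(|y|^{3/2})$ in absolute value. The gradient estimate for harmonic functions gives $p_x(0,y,0)=O(|y|^{1/2})$, and the same holds for $p_z$. The affine function $A$ is thus constant, and $A'(0)=0$ is \eqref{step1} at the point $v$.

\medskip
By \eqref{step1} there is one meromorphic function $R$ with
\begin{equation}\label{defR}
p_{t,t+1}=R\,L_tL_{t+1}\qquad\text{whenever }t,t+1\in J.
\end{equation}

\emph{Step 2. The ratio $R_t/L_t$ does not depend on $t\in J$.}
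Compute $p_{t-1,t,t+1}$ from \eqref{defR} in the two possible ways and use \eqref{pde}. The terms containing $L_{t-1,t+1}$ cancel, and what remains is $R_{t+1}L_{t-1}=R_{t-1}L_{t+1}$. Hence there are meromorphic functions $\alpha$ and $\beta$ with $R_t=\alpha L_t$ for odd $t$ and $R_u=\beta L_u$ for even $u$. The equality $R_{tu}=R_{ut}$ now reads
\begin{equation}\label{mixed}
(\alpha-\beta)L_{tu}=L_tL_u\Bigl(\frac{\beta_t}{L_t}-\frac{\alpha_u}{L_u}\Bigr),\qquad t\text{ odd},\ u\text{ even}.
\end{equation}
For $|t-u|=1$ the left side vanishes. Moving along the interval $J$, we conclude that all the ratios $\beta_t/L_t$ and $\alpha_u/L_u$ coincide. So the right side of \eqref{mixed} vanishes for all odd $t$ and even $u$. Taking $t=s$ and $u=0$ gives $\alpha=\beta$.

\medskip
\emph{Step 3. Let $v\in\R^d$ and $t,t+1\in J$. Then one of the two factors has no zero on the plane $v+\C e_t+\C e_{t+1}$.}
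On this plane $L=f(x)+g(y)$ with nonconstant entire functions $f$ and $g$. Let $\Omega=\{f'(x)g'(y)\ne0\}\subset\C^2$, and consider on $\Omega$ the function
\[
\rho=-L^2R=-\frac{L^2p_{xy}}{f'g'} .
\]
At a zero of $L$ in $\Omega$ we have $dL\ne0$. Near such a point $\Psi$ is a nonvanishing function times $L^k$, with $k\in\{0,1\}$. There $p_{xy}+kf'g'/L^2$ is holomorphic, so $\rho$ is holomorphic and takes the value $k$ at the zero. Thus $\rho$ is holomorphic on all of $\Omega$. By Step 2, $d\rho\wedge dL=0$, so $\rho$ is locally a function of $L$.

By (F3), the hypersurface $f(x)+g(y)-f(x')-g(y')=0$ in $\C^4$ is irreducible. Its part in $\Omega\times\Omega$ is obtained by removing a proper analytic subset that contains the singular points, and so it is a connected manifold. The holomorphic function $\rho(x,y)-\rho(x',y')$ vanishes on this manifold near the diagonal, and therefore everywhere on it. In particular, $k$ is the same at all zeros of $L$ in $\Omega$, so one of the factors has no zero in $\Omega$. The zeros of $L$ outside $\Omega$ form a discrete set, and an entire function on $\C^2$ has no isolated zeros. Hence this factor has no zero on the plane.

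\medskip
\emph{Step 4. Conclusion.}
Fix $t,t+1\in J$. By Step 3 and (F1), at each real point either $p_{tt}$, $p_{t,t+1}$ and $p_{t+1,t+1}$ all vanish, or the same holds for $q$. By analyticity one of the two alternatives holds identically. The first gives $R=0$. The second gives $R=-L^{-2}$, by \eqref{pde}. Since $R$ does not depend on $t$, the same alternative holds for every $t$, say the first. Then $\Psi\Psi_{tt}=\Psi_t^2$ on $\C^d$ for all $t\in J$. On each complex line parallel to $e_t$, the function $\Psi$ is therefore either identically zero or free of zeros. \qed

\subsection{Proof of Theorem \ref{thm:prime}}

Write $\Phi=\Phi_X$. The variable $X_0$ is not constant, since otherwise $D$ would be constant by (S3), which contradicts (S1) and (S2). By (F1) its Laplace transform has a zero, so $\Phi$ is not a unit.

\medskip
\emph{Claim. Let $\theta^1,\theta^2$ be zeros of $\Phi$, possibly equal, in a finite-dimensional space $E_0\subset\ell^1$. There is a finite-dimensional space $E\supset E_0$ on which $\Phi$ has no factorization into entire functions $\Psi,\Xi$ with $\Psi(\theta^1)=\Xi(\theta^2)=0$.}

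\medskip
After enlarging $E_0$, we may assume that it has a real basis $b^1,\dots,b^k$. For $j=1,2$ consider the function
\[
u\mapsto\E\exp\bigl(\ip{\theta^j}X+\ip uD\bigr)
\]
of finitely supported $u$. If it vanished identically, then $\E[e^{\ip{\theta^j}X}\mid D]=0$. This is impossible because $X$ is a function of $D$. Choose an interval $J\ni0,s$ so large that neither function vanishes for all $u$ supported in $J$.

Let $L$ be the Laplace transform of $\xi=(\ip{b^1}X,\dots,\ip{b^k}X,(D_t)_{t\in J})$. Let $v^j$ be the point that represents $\theta^j$ and has $J$-coordinates zero. By Proposition~\ref{prop:key} and the choice of $J$,
\begin{equation}\label{nofact}
L\text{ has no factorization }\Psi\,\Xi\text{ with }\Psi(v^1)=\Xi(v^2)=0 .
\end{equation}

Now replace each $D_t$ in $\xi$ by its $\nu$th approximation from (S3). The resulting transforms satisfy $L^{(\nu)}\to L$ and $|L^{(\nu)}(v)|\le e^{C|v|}$. Up to the exponential of a linear form, $L^{(\nu)}$ is $\Phi$ composed with a linear map onto a space $E_\nu\supset E_0$. If the claim failed for every $E_\nu$, we would have $L^{(\nu)}=\Psi^{(\nu)}\Xi^{(\nu)}$ with $\Psi^{(\nu)}(v^1)=\Xi^{(\nu)}(v^2)=0$.

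By (F2) we can take both factors of order at most one, with $\Psi^{(\nu)}(0)=1$ and $\nabla\Psi^{(\nu)}(0)=0$. Then $\nabla\Xi^{(\nu)}(0)$ is bounded. On a complex line through the origin, Jensen's formula shows that $L^{(\nu)}$ has at most $C'\varrho$ zeros within any radius $\varrho$, uniformly in $\nu$ and in the line. Hadamard's product of genus one on each line then bounds both factors uniformly on bounded sets. By Montel's theorem a subsequence converges to a factorization of $L$ that contradicts \eqref{nofact}. This proves the claim.

In the space $E$ of the claim, let $\Psi$ define an irreducible component of $\{\Phi=0\}$ through $\theta^1$, with multiplicity one. The cofactor does not vanish at $\theta^2$. So $\theta^2$ lies on the same component, and near $\theta^2$ the divisor of $\Phi$ is reduced.

For statement 1, take $\theta^1=\theta^2$ to be any zero in any $E_0$. Since the divisor is reduced, $G/\Phi$ is holomorphic near this point in $E$, and hence in $E_0$. These extensions agree on different subspaces by continuity, because $\Phi\not\equiv0$ on every subspace. Thus $G/\Phi\in\cH$.

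For statement 2, suppose that $\Phi$ divides neither $G_1$ nor $G_2$. By statement 1 there are zeros $\theta^j$ of $\Phi$ with $G_j(\theta^j)\ne0$. They lie on one irreducible component in some space $E$. Then $G_1G_2$ does not vanish identically on this component, so $\Phi$ does not divide $G_1G_2$. \qed

\subsection{Proofs of Theorem \ref{thm:id} and Example \ref{ex:sources}}\label{sec:proofid}

\begin{lemma}\label{lem:units}\leavevmode
\begin{enumerate}
\item If $U,V$ are bounded and stationary and $\Phi_U$ is a unit times $\Phi_V$, then $U\eqd V+c$ for a constant $c$.
\item If $X$ is a source and $K$ is the transform of a bounded i.i.d.\ sequence, then $\Phi_X$ does not divide $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
In statement 1 the unit is, by (F1), the exponential of a linear form on every finite window. Its coefficients are $\E U_t-\E V_t=c$.

For statement 2, write $K(\theta)=\prod_t\kappa(\theta_t)$, let $\delta_t$ be the $t$th unit sequence, and choose $z$ with $\E e^{zX_0}=0$. Then $\Phi_X$ vanishes at $z\delta_0$ and at $z\delta_1$. The function $\prod_{t\ne0}\kappa(\theta_t)$ equals one at the first point, and $\kappa(\theta_0)$ equals one at the second. The prime $\Phi_X$ divides neither, so it does not divide their product.
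\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Let $K$ and $\tilde K$ be the transforms of i.i.d.\ sequences with the laws of $S_0$ and $\tilde S_0$. Near the origin, divide the characteristic function of a finite window of $S+\varepsilon$ by the product of its marginal characteristic functions. The i.i.d.\ noise cancels, and the Gaussian noise leaves the exponential of a quadratic form with bounded coefficients. Doing the same for $\tilde S+\tilde\varepsilon$, we obtain a quadratic form $Q$, continuous on $\ell^1$, with
\[
\tilde K\prod_{i=1}^m\Phi_{X^i}=e^{Q}K\prod_{j=1}^{\tilde m}\Phi_{\tilde X^j}.
\]
This holds first for small imaginary $\theta$ in each window, and then on $\ell^1$ by analytic continuation and continuity.

By Theorem~\ref{thm:prime} and Lemma~\ref{lem:units}, $\Phi_{X^1}$ divides some $\Phi_{\tilde X^j}$. Both are prime, so they differ by a unit, and $\tilde X^j\eqd X^1+c_1$. Cancel them and repeat. By the second part of the lemma, both lists of sources are exhausted together. Finally, the characteristic function of each window of $S$ is nonzero on a dense set, so that of the noise is determined by division and continuity. This proves statement 1.

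In statement 2, $U$ and $V$ are bounded because they are independent and have a bounded sum. In $\Phi_U\Phi_V=\prod_i\Phi_{X^i}$, cancel the primes one at a time, each from a factor on the left that it divides. The two remaining cofactors have product one, so they are units. Now apply the first part of Lemma~\ref{lem:units}.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:sources}]
We only need to check (S3). For a step source,
\begin{equation}\label{levels}
X_0-\E X_0=\lim_{n\to\infty}\frac1n\sum_{t=1}^n(X_0-X_t)\qquad\text{in }L^2,
\end{equation}
and the right side is a function of $D$.

In c) put $Z=D$. In both b) and c) it remains to approximate $Z_0$ boundedly by affine functions of $X$. Let $z_1,\dots,z_k$ be the zeros of $h(z)=\sum_jh_jz^j$ on the unit circle, listed with multiplicity, and put
\[
q_\nu(z)=\prod_{j=1}^k\Bigl(1-\frac1\nu\sum_{l=0}^{\nu-1}(z/z_j)^l\Bigr).
\]
This polynomial has real coefficients whose absolute values sum to at most $2^k$. It tends to one on the circle, except at the $z_j$. The spectral measure of the mixing process $Z-\E Z_0$ has no atoms. So filtering this process with $q_\nu$ gives uniformly bounded variables that converge to $Z_0-\E Z_0$ in $L^2$. They are also obtained by filtering $X-\E X_0$ with $q_\nu/h$. This function has no pole on the circle, so its coefficients are summable and can be truncated.
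\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

\begin{lemma}\label{lem:prop}
Fix $C_0>0$, $\delta\in(0,1)$, a bounded set $W\subset\C^d$ and a cube $T=z_0+c[-1,1]^d$ with $c\in\C\setminus\{0\}$. There is a constant $C$ such that every entire function with $|G(z)|\le C_0e^{C_0|z|}$ satisfies $\sup_W|G|\le C\|G\|_{L^1(T)}^{1-\delta}$.
\end{lemma}

\begin{proof}
Let $\epsilon=\|G\|_{L^1(T)}$, which we may assume to be small and positive. By Cauchy's estimates, the Taylor polynomial of degree $k$ approximates $G$ within $(C_1/k)^k$ on $W\cup T$. A polynomial of degree $k\ge1$ is bounded on $W$ by $C_2^k$ times its norm in $L^1(T)$, as one sees by expanding it in products of Legendre polynomials. Take the least $k$ with $(C_1/k)^k\le\epsilon$. Then $k=o(\ln(1/\epsilon))$ and $\sup_W|G|\le C_3^k\epsilon$.
\end{proof}

Let $K$ and $K_\eta$ be the transforms of i.i.d.\ sequences with the laws of $S_0$ and $S^\eta_0$, and put
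\[
G_\eta=\Phi_SK_\eta-\Phi_{S^\eta}K .
\]
The integrand of $M(\eta)$ is $|G_\eta(\im\theta)|\prod_t|\E e^{\im\theta_t\varepsilon_0}|$. On each window the product is bounded below near the origin. By Lemma~\ref{lem:prop},
\begin{equation}\label{Gsmall}
|G_\eta|\le C\,M(\eta)^{1-\delta}
\end{equation}
on any given bounded set of sequences supported in a given finite window.

\begin{proof}[Proof of statement 1]
Sufficiency is clear. If $M(\eta)=0$, then $G_\eta=0$. This means that $S+\varepsilon'\eqd S^\eta+\varepsilon''=:W$ for bounded centered i.i.d.\ sequences $\varepsilon'$ and $\varepsilon''$. In particular, $W$ is mixing. By Theorem~\ref{thm:id}, it is enough to show that every nonzero summand $\tilde X$ of $S^\eta$ is a source. Let $\tilde D$ be its jumps.

By independence, the time average of $\tilde X$ has no larger variance than that of $W$. So \eqref{levels} holds for $\tilde X$. This gives (S3), and also $\E\tilde D_0^2>0$. Next, $n^{-1}\sum_{t\le n}(-1)^t(W_t-W_{t-1})^2\to0$ in $L^2$ by mixing. The conditional expectation of $(W_t-W_{t-1})^2$ given $\tilde X$ is $\tilde D_t^2$ plus a constant. Hence
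\[
\frac1n\sum_{t=1}^n(-1)^t\tilde D_t^2\to0\qquad\text{in }L^2 .
\]
If (S2) failed, all jump times would almost surely have the same parity. The absolute value of this average would then have expectation $\E\tilde D_0^2>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of statement 2]
Fix $i$, and put $r=r_i$ and $\Phi=\Phi_{X^i}$. Let $\partial_t$ be the derivative along $e_t=\delta_t-\delta_{t-1}$. The transform of every law in $\cP_B$ is annihilated by $\partial_t\partial_{t+1}$. Call a quantity \emph{small} if it is $O(M(\eta)^{(1-\delta)/r})$ for every $\delta\in(0,1)$, uniformly for $\eta$ near $\eta^0$.

\medskip
\emph{Step 1. A good zero.}
The prime $\Phi$ divides neither $K$ nor the transform of a source with a different law, by Lemma~\ref{lem:units} and centering. It does not divide $\partial_t\Phi$, since $x\mapsto\Phi(xe_t)$ has a zero and its logarithmic derivative has a pole there. By Theorem~\ref{thm:prime}, $\Phi$ has a zero $\theta^*$ at which $K$, the transforms of the sources with other laws, and $\partial_0\Phi,\dots,\partial_s\Phi$ are all nonzero. We may take $\theta^*$ finitely supported: truncate it, and correct it along $e_0$ by Hurwitz's theorem.

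We work in the space $E$ of sequences supported in a finite window. The window contains the supports of $\theta^*,e_0,\dots,e_s$ and is otherwise as large as we like. Near $\theta^*$ the set $\mathcal Z=\{\Phi=0\}$ is a manifold transversal to each of $e_0,\dots,e_s$. We will shrink the neighborhood of $\theta^*$ finitely many times, independently of $\eta$.

\medskip
\emph{Step 2. The transform $\tilde\Phi$ of $\eta_i$ is small on $\mathcal Z$ near $\theta^*$.}
Let $\tilde\Phi^1,\dots,\tilde\Phi^r$ be the transforms of those $\eta_j$ for which $\eta^0_j=\eta^0_i$. As $\eta\to\eta^0$, all transforms converge uniformly on bounded subsets of $E$. Take a point of $\mathcal Z$ near $\theta^*$, and a disc of fixed small radius centered there and parallel to $e_0$, with coordinate $x$. On this disc $\tilde\Phi^j$ is $x-x_j$ times a function that is bounded above and away from zero, and $\Phi_S$ is divisible by $x^r$. The other factors of $\Phi_{S^\eta}K$ are bounded away from zero. So \eqref{Gsmall} gives
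\[
\prod_{j=1}^r(x-x_j)=x^rA(x)+O\bigl(M(\eta)^{1-\delta}\bigr)
\]
with $A$ holomorphic. By Cauchy's estimates, the coefficients of $1,x,\dots,x^{r-1}$ on the left are $O(M(\eta)^{1-\delta})$. Hence all roots $x_j$ are small, and so is each $\tilde\Phi^j$ at $x=0$.

\medskip
\emph{Step 3. From the zero set to a neighborhood.}
For holomorphic functions write $f\approx g$ if $f-g$ is small near $\theta^*$. Such relations may be differentiated, by Cauchy's estimates. They may also be divided by a fixed holomorphic factor that is not identically zero, by the maximum principle. For $0\le t\le s$ put
\[
\alpha^t=\partial_t\tilde\Phi/\partial_t\Phi,\qquad\text{so that}\qquad\partial_{t\pm1}\alpha^t=0 .
\]
The vector field $(\partial_t\Phi)^{-1}\partial_t-(\partial_u\Phi)^{-1}\partial_u$ is tangent to $\mathcal Z$. Applying it to $\tilde\Phi$ and using Step 2, we see that $\alpha^t-\alpha^u$ is small on $\mathcal Z$.

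For $0<t<s$, the function $\alpha^{t-1}-\alpha^{t+1}$ is constant on lines parallel to $e_t$, and these lines cross $\mathcal Z$. Thus $\alpha^{t-1}\approx\alpha^{t+1}$. Since $s$ is odd, we get $\alpha^0\approx\alpha^{s-1}$ and $\alpha^s\approx\alpha^1$. Consequently $\partial_s\alpha^0\approx0$ and $\partial_0\alpha^s\approx0$. The identity
\[
\partial_s(\alpha^0\,\partial_0\Phi)=\partial_0\partial_s\tilde\Phi=\partial_0(\alpha^s\,\partial_s\Phi)
\]
now yields $(\alpha^0-\alpha^s)\,\partial_0\partial_s\Phi\approx0$. By (S2), $\partial_0\partial_s\Phi\not\equiv0$. So $\alpha^0\approx\alpha^s\approx\alpha^1$, and $\partial_0\alpha^0\approx\partial_0\alpha^1=0$.

The function $\tilde\Phi-\alpha^0\Phi$ is small on $\mathcal Z$, and its derivative along $e_0$ is $-\Phi\,\partial_0\alpha^0\approx0$. Hence $\tilde\Phi\approx\alpha^0\Phi$, which gives
\[
\Phi\,\partial_0\tilde\Phi-\tilde\Phi\,\partial_0\Phi\approx0 .
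\]

\emph{Step 4. Back to the origin.}
By Lemma~\ref{lem:prop}, this entire function is small on bounded subsets of $E$. The window is arbitrary and both laws are stationary. So the same holds with $\partial_t$ in place of $\partial_0$, for $1\le t\le w$, on bounded subsets of the span of $e_1,\dots,e_w$. Near the origin of this span, $\tilde\Phi/\Phi$ therefore has a small gradient, and it equals one at the origin. Thus $\tilde\Phi-\Phi$ is small there, and so are its derivatives at the origin. These derivatives are the differences of the jump moments.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\emph{Statements 1 and 2.}
The process $(X^1,\dots,X^m,\varepsilon)$ has summable strong mixing coefficients. So a time average of a function that is bounded by one and depends on $w$ consecutive values has variance at most $Cw/n$. In particular $\E|\hat\varphi(\theta)-\varphi_Y(\theta)|\le C\sqrt{w/n}$ for $\theta\in\R^w$. All functions in the definition of $M_n$ are bounded by one. By Fubini's theorem,
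\[
\sup_\eta|M_n(\eta)-M(\eta)|=O_{\Pp}(n^{-1/2}),
\]
where the supremum runs over all the classes $\cP_B^k$. With probability tending to one, therefore, every $\eta$ with $M(\eta)=0$ is accepted, and every accepted $\eta$ has $M(\eta)\le2\tau_n$.

Let $B^*$ be the least integer $B\ge m$ that bounds all the sources. The function $M$ is continuous on each compact set $\cP_B^k$. By Theorem~\ref{thm:stab}, its minimum is positive on $\cP_B^B$ for $B<B^*$ and on $\cP_{B^*}^k$ for $k<m$. Hence $\hat B=B^*$, $\hat m=m$ and $\eta^0\in\cC_n$ with probability tending to one. By compactness, the sets $\{M\le2\tau_n\}\subset\cP_{B^*}^m$ shrink to the permutations of $\eta^0$. This proves statement 1. Statement 2 follows from $M(\hat\eta)\le2\tau_n$ and the second part of Theorem~\ref{thm:stab}.

\medskip
\emph{Statement 3.}
Since $\cC_n$ shrinks to the permutations of $\eta^0$, we have $N\to\infty$ in probability. With probability tending to one, \eqref{defN} holds for some ordering of $\eta^0$. Distinct laws differ in some fixed $a_j$, so this ordering can be taken to be the one in statement 1.

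By the variance bound above, $[\zeta_j]_n$ and $[X^i\zeta_j]_n$ differ from their expectations by $O_{\Pp}(n^{-1/3})$, uniformly in $j\le\ln n$. By \eqref{cross},
\[
a_j(\hat\eta_i)(\hat c_{ij}-c_{ij})=[\zeta_j]_n\,b_j(\hat\eta_i)-\E\zeta_j(0)\,b_j(\eta^0_i)+c_{ij}\bigl(a_j(\eta^0_i)-a_j(\hat\eta_i)\bigr).
\]
For all indices used in \eqref{crit}, this gives $\hat c_{ij}-[X^i\zeta_j]_n=O(N^{-2})+N\,O_{\Pp}(n^{-1/3})$. Since $\sum_j|\beta_j|\le N\le\ln n$, the criterion \eqref{crit} equals
\[
\bigl[|g_\beta-X^i|^2\bigr]_n-\bigl[(X^i)^2\bigr]_n+o_{\Pp}(1),
\]
uniformly over the admissible $\beta$.

Fix any finitely supported $\beta$ that uses only indices with $a_j(\eta^0_i)\ne0$. It is admissible with probability tending to one. Hence
\[
\bigl[|g_{\hat\beta}-X^i|^2\bigr]_n\le\E|g_\beta(0)-X^i_0|^2+o_{\Pp}(1).
\]
The characteristic function of $X^i$ is analytic, so the frequencies $\theta^j$ with $a_j(\eta^0_i)\neq0$ are dense in every finite window. The variables $g_\beta(0)$ are therefore dense in the space of square integrable functions of $Y$, and the infimum of the expectation on the right is $R_i$. Taking real parts does not increase the loss, and the omitted times contribute $O(\ln n/n)$. \qed

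\end{document}
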